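# 2D-Principal Components Hidden in the Bulk: Exact Phase Transition and Optimal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The number of 2D-principal components is usually read from the outliers of the image covariance matrix. This count can miss components that the images determine, including components whose variance lies inside the noise bulk. We consider $n$ images of fixed height $h$ and width $p$, with $p/(nh)$ tending to a positive limit other than one. The noise is separable, with unknown row and column covariances, and finitely many column eigendirections have their own row covariance. A component is called supercritical if it produces an outlier after row whitening, or if $\kappa\chi>1$. Here $\kappa$ measures its heterogeneity across rows and $\chi$ is an explicit spectral chi-square divergence. For Gaussian images with a uniformly random eigenbasis, these are exactly the components with which an estimated subspace of dimension $o(p)$ can correlate, and we find the largest possible overlaps. For independent scores with more than four moments, a polynomial-time sequential procedure with sufficiently fine tuning counts the supercritical components consistently and comes arbitrarily close to those overlaps. In the Gaussian model, a component with $\kappa\chi<1$ cannot be consistently detected if a positive fraction of the bulk directions share its average variance.

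*Key words and phrases:* Contiguity, free probability, generalized spiked model, image covariance matrix, 2D-PCA.

## 1. Introduction

A feature of an image seldom varies equally in every row. Two-dimensional principal component analysis (2D-PCA; Yang et al., 2004) nevertheless gives all rows the same weight. From centered images $W_1,\dots,W_n\in\mathbb R^{h\times p}$ it forms the image covariance matrix

$$G=\frac1{nh}\sum_{i=1}^nW_i^\top W_i \tag{1.1}$$

and keeps the leading eigenvectors. How many to keep is the basic inferential question.

Liu, Yang and Jiang (2026) studied this question when the rows are correlated, share a non-white bulk, and carry spikes of different strengths. Building on Bai and Yao (2012) and Ding and Yang (2021), they found when a spike pushes an eigenvalue of $G$ out of the bulk, and proposed a test for the number of such spikes. That number describes one matrix. We ask which components the images themselves determine, and whether they can be counted when the noise is unknown.

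Much is known when the column covariance of the noise is white or given. Hong et al. (2023) found optimal weights for heteroscedastic samples, and Behne and Reeves (2022) and Zhang and Mondelli (2024) found information-theoretic limits. Fan, Johnstone and Sun (2018) and Du, Hu and Lepsveridze (2026) handled unknown signal parameters by scanning a family of matrices, an idea that we also use. An unknown column covariance, however, cannot be estimated well enough to whiten the data when $p\asymp nh$. For a general bulk, Fan, Sun and Wang (2021) described the outliers of a given weighted covariance matrix and left improved estimation open.

The closest work concerns spikes in rotationally invariant noise. Barbier et al. (2023, 2024) and Chen et al. (2026) studied its limits by the replica method. Dudeja, Liu and Ma (2024) proved that a nonlinear spectral preprocessing is optimal within a class of iterative algorithms, for one spike and known distributions. The function $J_\sigma$ below appears in their work and in Ledoit and Péché (2011), and equation (3.2) is the Gaussian case of their state evolution. Our converse holds for all estimators, and our procedure needs neither the distributions nor an informative starting point. The contributions are as follows.

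1. We find the exact recovery threshold and the optimal overlap of each component, for Gaussian images of fixed height with a general bulk and a uniformly random eigenbasis (Theorem 2). The converse rests on an identity satisfied by every bounded data-dependent matrix (Lemma 2).

2. We count all supercritical components without knowing the bulk, the row dependence or the spike profiles (Theorem 3). This needs more than four moments and sufficiently fine tuning, but not Gaussianity. The tool is a non-symmetric matrix whose noise eigenvalues lie in a disc of known radius (Theorem 1).

3. We prove that a strictly subcritical Gaussian component cannot be consistently detected when its average variance is a bulk level of positive proportion (Theorem 4).

Section 2 gives the model and the non-symmetric matrix. Section 3 establishes the phase transition, Section 4 treats the number of components, and Section 5 concludes. Proofs are in the Supplementary Materials.

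## 2. Bulk Phase: A Disc of Known Radius

### 2.1 Model Formulation

Let $U=(u_1,\dots,u_p)$ be an unknown orthogonal matrix. The images satisfy

$$W_iu_a=C_a^{1/2}x_{ia}\quad(a\le p),\qquad C_a=d_aR\quad(a>M). \tag{2.1}$$

The bulk directions share a row covariance $R$, while the components $u_1,\dots,u_M$ have arbitrary row covariances.

**Assumption 1.** The integers $h\ge2$ and $M\ge0$ and the positive definite matrices $R,C_1,\dots,C_M$ are fixed. The vectors $x_{ia}\in\mathbb R^h$ are i.i.d. from a fixed law with mean zero, covariance $I_h$ and a finite moment of some order greater than four.

**Assumption 2.** With $N=nh$, we have $p/N\to\gamma\in(0,\infty)\setminus\{1\}$. The empirical law of the $d_a$ converges to a law $H$ with compact support in $(0,\infty)$, and $\max_a\operatorname{dist}(d_a,\operatorname{supp}H)\to0$. No $C_m$ with $m\le M$ equals $tR$ with $t\in\operatorname{supp}H$.

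The last condition only says that a component is not a bulk direction. We fix the scale of $R$ by $\int t\,dH(t)=1$, and write

$$R^{-1/2}C_mR^{-1/2}=\sigma_m\Gamma_m,\qquad \operatorname{tr}\Gamma_m=h .$$

Thus $\sigma_m$ is the average variance of component $m$ and $\Gamma_m$ is its row profile. The covariance structure in Section 3 of Liu, Yang and Jiang (2026), with correlations $\rho_r<1$, is the case in which $R$ has equicorrelated blocks and $\sigma_m\Gamma_m=\operatorname{diag}(\sigma_m^{(r)}I_{h_r})$.

The *Gaussian model* is (2.1) with Gaussian $x_{ia}$ and an independent Haar distributed $U$. Limits of random quantities are in probability, and w.h.p. means with probability tending to one.

Stack the matrices $R^{-1/2}W_i$ into $X\in\mathbb R^{N\times p}$. An $h\times h$ matrix $Q$ acts on $\mathbb R^N$ as $I_n\otimes Q$, and we use the same symbol for both. Put

$$S=\frac{X^\top X}N,\qquad S_Q=\frac{X^\top QX}N,\qquad Y=\frac{XX^\top}N,\qquad f_m=\frac{Xu_m}{\sqrt{N\sigma_m}} .$$

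The matrix $S$ is (1.1) after row whitening. The limiting spectral law $F$ of $Y$ has Stieltjes transform $s(z)$, the unique solution in $\mathbb C^+$ of

$$z=\psi(-1/s),\qquad \psi(\sigma)=\sigma+\gamma\int\frac{\sigma t}{\sigma-t}\,dH(t). \tag{2.2}$$

It extends continuously to the nonzero reals. Let $\nu_\sigma$ be the probability measure with Stieltjes transform $s/(1+\sigma s)$, and define

$$J_\sigma(x)=|1+\sigma s(x)|^2,\qquad \mathcal O=\{m\le M:\ \sigma_m\notin\operatorname{supp}H,\ \psi'(\sigma_m)>0\}.$$

The following facts are essentially classical.

**Lemma 1.** *Under Assumptions 1–2:*

*(i) There are constants $0<x_-<x_+$ such that w.h.p. $Y$ has $\min(N,p)$ nonzero eigenvalues, all in $[x_-,x_+]$. For each $m\in\mathcal O$ one eigenvalue converges to $\psi(\sigma_m)\notin\operatorname{supp}F$. The others approach $\operatorname{supp}F$ uniformly.*

*(ii) For continuous $\varphi$, $f_m^\top\varphi(Y)f_m\to\int\varphi\,d\nu_{\sigma_m}$.*

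*(iii) $J_\sigma\,d\nu_\sigma=dF$ on $(0,\infty)$. If $\sigma\notin\operatorname{supp}H$, then $J_\sigma$ can vanish only at $\psi(\sigma)$, and $\nu_\sigma\{J_\sigma=0\}=\max\{\psi'(\sigma),0\}$.*

### 2.2 The Product of a Row Contrast and a Spectral Contrast

The outliers of $S$ do not depend on the profiles. To expose the profiles, take a symmetric $h\times h$ matrix $\alpha$ with $\operatorname{tr}\alpha=0$ and a continuous real function $\beta$ with $\int\beta\,dF=0$. Define

$$T=\alpha\,\beta(Y),\qquad r^2=\frac{\operatorname{tr}\alpha^2}h\int\beta^2dF,\qquad z_m=\frac{\operatorname{tr}(\alpha\Gamma_m)}h\int\beta\,d\nu_{\sigma_m}.$$

**Theorem 1.** *Suppose Assumptions 1–2 hold. For every $\delta>0$ there is $\delta'>0$ such that w.h.p. the following holds for all matrices $T'$ with $\|T'-T\|\le\delta'$. Counted with multiplicity, $T'$ has one eigenvalue within $\delta$ of $z_m$ for each $m$ with $|z_m|>r$, and all its other eigenvalues have modulus at most $r+\delta$.*

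Outliers of other non-Hermitian polynomials are studied by Belinschi et al. (2021). The product form of $z_m$ reflects the conditional freeness described by Cébron, Dahlqvist and Gabriel (2022).

## 3. Spiked Phase: The Exact Phase Transition

Maximizing $z_m^2/r^2$ over both contrasts gives $\kappa_m\chi(\sigma_m)$, where

$$\kappa_m=\frac1h\operatorname{tr}(\Gamma_m-I)^2,\qquad \chi(\sigma)=\int\frac{d\nu_\sigma}{J_\sigma}-1 .$$

By Lemma 1, $\chi(\sigma)$ is the chi-square divergence of $\nu_\sigma$ from $F$. It equals $\int_{x>0}J_\sigma^{-2}dF-1$ if $\nu_\sigma\ll F$, and is infinite otherwise. With $0\cdot\infty=0$, define the supercritical set

$$\mathcal M_\star=\mathcal O\cup\{m:\ \kappa_m\,\chi(\sigma_m)>1\}. \tag{3.1}$$

We now define the optimal overlap. Fix $m$, and write $\sigma,\Gamma,J$ for $\sigma_m,\Gamma_m,J_{\sigma_m}$. Let $(\omega_1,\omega_2)$ be the largest nonnegative solution of

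$$\frac1h\operatorname{tr}(\Gamma^{-1}+\omega_1I)^{-1}=\int_{x>0}\frac{dF(x)}{J(x)+\omega_2}=\frac1{1+\omega_1+\omega_2}. \tag{3.2}$$

Reading the second fraction below as one where $J=0$, set

$$q_m=\int\frac\sigma x\cdot\frac{\omega_2}{\omega_2+J(x)}\,d\nu_\sigma(x). \tag{3.3}$$

This overlap is attained by a row-weighted image covariance matrix with a nonlinear correction:

$$B_m=\sigma^{-1}(S_{\Gamma^{-1}}-S)+\ell(S),\qquad \ell(x)=xJ(x)/\sigma\quad(x>0). \tag{3.4}$$

When $\gamma>1$, we put $\ell(0)=(\gamma-1)\{1+\sigma s(0)\}>0$.

**Lemma 2 (Score identity).** *Suppose Assumptions 1–2 hold in the Gaussian model with $M=1$. Let $E$ be a $p\times p$ matrix of uniformly bounded norm that is any function of $X$ and of independent randomness. Then*

$$u_1^\top B_1Eu_1-N^{-1}\operatorname{tr}E\to0 .$$

Taking $E$ of low rank shows that only the part of $u_1$ in the near-kernel of $B_1$ can be learned.

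**Theorem 2 (Phase transition).** *Suppose Assumptions 1–2 hold.*

*(i) $q_m>0$ if and only if $m\in\mathcal M_\star$.*

*(ii) Let $m\in\mathcal M_\star$ and let $\varepsilon>0$ be small enough. The spectral projector $\Pi_m$ of $B_m$ for $[-\varepsilon,\varepsilon]$ has rank at most $M$ w.h.p., and $\|\Pi_mu_m\|^2\to q_m$.*

*(iii) In the Gaussian model, let $\widehat\Pi$ be any orthogonal projector of rank $o(p)$ computed from the images, possibly with randomization and with knowledge of every parameter except $U$. Then $\|\widehat\Pi u_m\|^2\le q_m+o_P(1)$ for every $m\le M$.*

Part (iii) includes the critical case $\kappa_m\chi(\sigma_m)=1$. For rotation equivariant estimators, such as eigenvectors of $G$, it holds for every fixed $U$.

**Example 1.** Let $\pi_j$ be the orthonormal polynomials of $F$. If $H=\delta_1$, their three-term recurrence gives $\int\pi_j\,d\nu_\sigma=\sigma(\sigma-1)^{j-1}\gamma^{-j/2}$ for $j\ge1$. Hence $\chi(\sigma)=\sigma^2/\{\gamma-(\sigma-1)^2\}_+$. In the model of Liu, Yang and Jiang (2026), with $c=\lim p/n$, criterion (3.1) becomes

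$$\sum_rh_r(\sigma_m^{(r)}-1)^2>c$$

for all correlations $\rho_r<1$. This agrees with the threshold of Hong et al. (2023). If $R=I$ and one row carries excess variance $\lambda$, recovery needs $\lambda>\sqrt c$, whereas an outlier of $G$ needs $\lambda>\sqrt{hc}$.

**Example 2.** Let $H$ be arbitrary and $\gamma<1$. Since $F\{0\}=1-\gamma$ and $\nu_\sigma\{0\}=0$, the Cauchy–Schwarz inequality gives $\chi(\sigma)\ge1/\gamma-1$. Every component with $\kappa_m>\gamma/(1-\gamma)$ is therefore supercritical, whatever its variance. If $R=I$ and $\sigma_m$ equals one of the $d_a$, such a component is not a spike even of $\mathbb EG$.

## 4. Determining the Number of 2D-Principal Components

Theorem 2 identifies $K_\star=|\mathcal M_\star|$ as the number of recoverable components. Estimating it is difficult because different components need different contrasts, while one component produces outliers for many contrasts. We use the fact that $z_m$ is bilinear in $(\alpha,\beta)$ to remove the components one at a time.

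Consider tuples $\Xi=(\Xi^{(0)},\dots,\Xi^{(k)})$ of traceless symmetric $h\times h$ matrices, with inner product $\langle\Xi,\Xi'\rangle=h^{-1}\sum_j\operatorname{tr}(\Xi^{(j)}\Xi'^{(j)})$. A *test* is a tuple $w=(c_0\alpha,\dots,c_k\alpha)$ with $\sum_jc_j^2=h^{-1}\operatorname{tr}\alpha^2=1$.

**Algorithm 1.** *Input:* the images, a degree $k\ge2$ and a tolerance $\varepsilon>0$.

1. Form $\widehat S$ and $\widehat Y$ with $\widehat R=(np)^{-1}\sum_iW_iW_i^\top$ in place of $R$.
2. Call an eigenvalue of $\widehat Y$ isolated if at most $\sqrt N$ eigenvalues lie within $\varepsilon$ of it. Let $P_0$ be the spectral projector for the isolated eigenvalues.
3. For $1\le j\le k$, let $P_j=\widehat\pi_j(\widehat Y)$, where $\widehat\pi_j$ is the orthonormal polynomial of degree $j$ for the empirical spectral law of $\widehat Y$.
4. For each $w$ in a $(1/\log n)$-net of the tests, list the numbers $\max(1,\operatorname{Re}\lambda)$ over the eigenvalues $\lambda$ of $\alpha\sum_jc_jP_j$.
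5. Let $\widehat r$ be the largest entry of all the lists, attained at $\widehat w$. If $\widehat r\le1+\varepsilon$, go to Step 7.
6. Record $\widehat\Xi=\widehat r\,\widehat w$. In the list of each $w$, replace the entry nearest to $\max(1,\langle w,\widehat\Xi\rangle)$ by $1$. Return to Step 5, at most $N$ times.
7. Output $\widehat K=\operatorname{rank}P_0+\#\{\text{recorded }\widehat\Xi:\ \|\widehat\Xi^{(0)}\|\le\varepsilon\}$.

For fixed $k$, the algorithm solves polylogarithmically many eigenvalue problems.

It also yields a feature subspace. For each recorded tuple put

$$Q_l=\sum_{j=1}^2\frac{\operatorname{tr}(\widehat Y^lP_j)}N\,\widehat\Xi^{(j)}\quad(l=1,2),\qquad \widehat\sigma=\frac{\|Q_2\|}{\|Q_1\|}-\frac{2p}N,\qquad \widehat\Gamma=I+\frac{Q_1}{\widehat\sigma}. \tag{4.1}$$

Form (3.4) on the range of $\widehat S$ from these estimates, replacing $s(x)$ by $N^{-1}\operatorname{tr}(\widehat Y-x-\mathrm i\eta)^{-1}$ for a bandwidth $\eta>0$. Keep its eigenvectors with eigenvalues in $[-\varepsilon,\varepsilon]$. Let $\widehat\Pi$ project onto the span of all these vectors and of the eigenvectors of $\widehat S$ that belong to the isolated eigenvalues.

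**Theorem 3.** *Suppose Assumptions 1–2 hold. There are $k_0$ and $\varepsilon_0>0$, depending on the limiting parameters, such that for all fixed $k\ge k_0$ and $\varepsilon\le\varepsilon_0$:*

*(i) $\mathbb P(\widehat K=K_\star)\to1$.*

*(ii) Up to order, the pairs $(\widehat\sigma,\widehat\Gamma)$ converge to the pairs $(\sigma_m,\Gamma_m)$ with $\kappa_m\chi(\sigma_m)>1$.*

*(iii) For every $\delta>0$ and all sufficiently small fixed $\eta$, w.h.p. $\operatorname{rank}\widehat\Pi\le M(M+1)$ and $\|\widehat\Pi u_m\|^2\ge q_m-\delta$ for every $m\le M$.*

One might still hope to count a component without locating it. The next result limits this possibility.

**Theorem 4.** *Suppose Assumptions 1–2 hold in the Gaussian model, $\kappa_M\chi(\sigma_M)<1$, and $\liminf p^{-1}\#\{a>M:d_a=\sigma_M\}>0$. Let $\mathbb P$ be the law of the images. Let $\mathbb P_0$ be their law when $\Gamma_M$ is replaced by $I$, so that $u_M$ becomes a bulk direction. Then $\mathbb P$ is contiguous to $\mathbb P_0$. In particular, an estimator that equals $M-1$ w.h.p. under $\mathbb P_0$ also does so under $\mathbb P$.*

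**Remark 1.** The condition on the $d_a$ can be met by a small change of the unknown bulk. Suppose $\gamma\int t^2(\sigma-t)^{-2}dH(t)>1$, where the integral may be infinite. Then $\chi(\sigma)$ computed for $(1-\epsilon)H+\epsilon\delta_\sigma$ converges to its value for $H$ as $\epsilon\downarrow0$. If also $\kappa\chi(\sigma)<1$, every neighborhood of $H$ therefore contains a bulk to which Theorem 4 applies, after a rescaling that leaves $\kappa$ and $\chi$ unchanged.

## 5. Conclusion

Heterogeneity across rows carries information that the image covariance matrix averages away. Criterion (3.1) says when that information suffices, and Algorithm 1 uses it without knowing the noise covariances. The converse results are for Gaussian images, and other distributions may allow better procedures. We have not treated growing height or row populations with different bulks, and we have not studied finite-sample tuning or performance.

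## Supplementary Materials

### S1. Preliminaries and Proof of Lemma 1

We use five published results. Strong convergence means convergence of the normalized trace and of the norm of every noncommutative polynomial.

**(F1)** (Silverstein and Choi, 1995.) The function $s$ is continuous on $\{\operatorname{Im}z\ge0\}\setminus\{0\}$, and $F$ has density $\pi^{-1}\operatorname{Im}s$ on $(0,\infty)$. The equation $s(x)=-1/\sigma$ has a root outside $\operatorname{supp}F$ exactly when $\sigma\notin\operatorname{supp}H$ and $\psi'(\sigma)>0$. The root is then $\psi(\sigma)$.

**(F2)** (Fan, Sun and Wang, 2021, Section 4.2.) A GOE matrix and a strongly convergent deterministic family converge strongly together, almost surely. The limit of the GOE matrix is a semicircular element free from the family.

**(F3)** (Brailovskaya and van Handel, 2024, Section 2.2.) Let $A_0+\sum_iA_i$ be a self-adjoint $d\times d$ matrix with $A_0$ deterministic and independent centered self-adjoint summands. Suppose $\|A_i\|\le b$, $\|\sum\mathbb EA_i^2\|\le v^2$, and $\mathbb E|\langle x,\sum A_ix'\rangle|^2\le v_*^2$ for all unit $x,x'$. With probability at least $1-de^{-t}$, its spectrum is within Hausdorff distance $C(v_*t^{1/2}+b^{1/3}v^{2/3}t^{2/3}+bt)$ of that of the Gaussian matrix with the same mean and covariance.

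**(F4)** (Haagerup and Thorbjørnsen, 2005.) Suppose that for every self-adjoint linear polynomial with matrix coefficients, the spectrum on a sequence of self-adjoint families eventually lies in each neighborhood of the spectrum on a limiting family. Then the upper limit of the norm of every polynomial is at most its norm on the limiting family.

**(F5)** (Haagerup and Larsen, 2000, Proposition 4.1.) If $a,b$ are free, self-adjoint and centered for a faithful trace $\tau$, then $ab$ has spectral radius $\{\tau(a^2)\tau(b^2)\}^{1/2}$.

Write $Y=Y_0+\sum_m\sigma_mf_mf_m^\top$. Here $Y_0=ZDZ^\top/N$, $D=\operatorname{diag}(d_a)$, and $Z$ has blocks $x_{ia}$ with $a>M$. An *expression* is a finite sum of products of $h\times h$ matrices and continuous functions of one self-adjoint variable.

**Lemma S1.** *There is a von Neumann algebra with a faithful tracial state $\tau$, containing the $h\times h$ matrices and an element $y$ of law $F$ free from them, such that every expression $e$ satisfies*

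$$\|e(Y_0)\|\le\|e(y)\|+o_P(1),\qquad \frac{\operatorname{tr}e(Y)}N\to\tau\{e(y)\},\qquad f_m^\top e(Y_0)f_l\to1_{\{m=l\}}\tau\{\Gamma_me(y)\}.$$

*Also $f_m^\top e(Y)f_l$ converges. Its limit is zero if $m\ne l$, and depends only on $e$ and $(F,\sigma_m,\Gamma_m)$ if $m=l$.*

*Proof.* By uniform approximation it suffices to treat polynomials. Consider the family formed by the symmetric dilation of $Z/\sqrt N$, the matrices $\operatorname{diag}(I_n\otimes Q,0)$, and $\operatorname{diag}(0,D)$. Its deterministic members converge strongly by Assumption 2. A Gaussian $Z$ is a corner of a GOE matrix, so (F2) gives strong convergence of the whole family. In this case $Y_0$ is orthogonally invariant, so its limit $y$ is free from the $h\times h$ matrices.

For general $Z$ and small $\epsilon>0$, w.h.p. all $\|x_{ia}\|\le N^{1/2-\epsilon}$. Truncating at this level, centering and restandardizing changes $Z/\sqrt N$ by $o_P(1)$ in norm. For linear polynomials in the truncated family, (F3) applies with $v=O(1)$, $v_*=O(N^{-1/2})$, $b=O(N^{-\epsilon})$ and $t=3\log d$. Then (F4) gives the norm bounds for the family. In the moment expansion of a normalized trace only pairings contribute, so these traces have their Gaussian limits. They are unaffected by the finite-rank difference $Y-Y_0$.

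The $f_m$ are independent of each other and of $Y_0$. They have independent blocks, finite fourth moments and covariance $\Gamma_m/N$. Given $Y_0$, the bilinear forms therefore have variance $O(\|e(Y_0)\|^2/N)$, which gives the third limit. Expanding $e(Y)$ in $Y_0$ and the $f_mf_m^\top$ gives the last assertion. ∎

A *reduced word* is a product of centered elements taken alternately from the $h\times h$ matrices and from the functions of $y$. By freeness it has trace zero. Two reduced words are orthogonal in $L^2(\tau)$ unless they have the same length and start in the same algebra.

*Proof of Lemma 1.* The norm bounds confine the spectra of $Y_0$ and of $D^{1/2}Z^\top ZD^{1/2}/N$ to small neighborhoods of their limiting supports. If $\gamma>1$, the first support excludes zero, and $Y\succeq Y_0$. If $\gamma<1$, the second support excludes zero, and the projections of the $f_m$ on $\ker Y_0$ have Gram matrix tending to $(1-\gamma)I$. A Schur complement then bounds $S$ below. Locally uniformly off $\operatorname{supp}F$,

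$$\det(Y-z)/\det(Y_0-z)\to\prod_m\{1+\sigma_ms(z)\}.$$

Since $s'>0$ on the real part of this region, (F1) and Hurwitz's theorem give (i). Part (ii) follows from Lemma S1 and the Sherman–Morrison formula.

Where $J_\sigma>0$, the function $s/(1+\sigma s)$ extends continuously with imaginary part $\operatorname{Im}s/J_\sigma$. Where $J_\sigma=0$, the density of $F$ vanishes. Hence $J_\sigma d\nu_\sigma=dF$. Finally, let $\sigma\notin\operatorname{supp}H$ and $J_\sigma(x)=0$. Then $\varpi=-1/s(z)\to\sigma$ as $z\to x$, so $x=\psi(\sigma)$ by (2.2). The mass of $\nu_\sigma$ at $x$ is $\lim\{\psi(\sigma)-\psi(\varpi)\}/(\sigma-\varpi)=\psi'(\sigma)$. Together with (F1), this proves (iii). ∎

From now on, functions of $Y$ or $S$ need only be continuous on $\{0\}\cup[x_-,x_+]$.

### S2. Proof of Theorem 1

Fix $r'\in(r,r+\delta)$ such that no $|z_m|$ lies in $(r,r']$, and let $|\zeta|\le1/r'$. By (F5), $\|\{\alpha\beta(y)\}^j\|<r'^j$ for some $j$. Lemma S1 transfers this bound to $Y_0$. So w.h.p.

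$$\mathcal R=\{I-\zeta\alpha\beta(Y_0)\}^{-1}=\sum_{j\ge0}\zeta^j\{\alpha\beta(Y_0)\}^j$$

converges geometrically, uniformly in $n$ and $\zeta$.

Let $\varphi_1,\varphi_2$ be polynomials. The element $\varphi_2(y)\Gamma_m\varphi_1(y)$ is a combination of $1$ and reduced words with at most one matrix letter. Its term consisting of a matrix letter alone is $\tau(\varphi_1)\tau(\varphi_2)(\Gamma_m-I)$. For $j\ge1$ the reduced word $(\alpha\beta)^j\alpha$ has at least two matrix letters. With $a_m=\tau(\alpha\Gamma_m)$, orthogonality gives

$$f_m^\top\varphi_1(Y_0)\,\mathcal R\alpha\,\varphi_2(Y_0)f_l\to1_{\{m=l\}}\,a_m\,\tau(\varphi_1)\tau(\varphi_2).$$

The same limit holds with $\mathcal A=\sum_ma_mf_mf_m^\top$ in place of $\mathcal R\alpha$.

Put $\mathcal N=\mathcal R\alpha-\mathcal A$ and $\Delta=\beta(Y)-\beta(Y_0)$. Up to an arbitrarily small error in norm, $\Delta$ is a finite sum of terms $\varphi_1(Y_0)f_mf_l^\top\varphi_2(Y_0)$ with bounded coefficients. Hence $\|\Delta\mathcal N\Delta\|\to0$ uniformly in $\zeta$, and

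$$I-\zeta T=\mathcal R^{-1}(I-\zeta\mathcal R\alpha\Delta)=\mathcal R^{-1}(I-\zeta\mathcal A\Delta)(I-\zeta\mathcal N\Delta)+o_P(1). \tag{S1}$$

The outer factors have bounded inverses, the last because $\|(\mathcal N\Delta)^2\|\to0$. The middle factor differs from $I$ by a matrix of rank at most $M$. Since $f_m^\top\Delta f_l\to1_{\{m=l\}}\int\beta\,d\nu_{\sigma_m}$, its determinant converges to $\prod_m(1-\zeta z_m)$.

The product in (S1) therefore has a bounded inverse on the circle $|\zeta|=1/r'$ and on small circles around the points $1/z_m$ inside it. Along the linear homotopy from this product to $I-\zeta T'$, no zero of the determinant crosses these circles if $\delta'$ is small. The argument principle completes the proof. ∎

### S3. Proof of Lemma 2

Drop the index $1$, and let $\mu_v$ be the spectral measure of $S$ at a unit vector $v$. Since $u^\top S\varphi(S)u=\sigma f^\top\varphi(Y)f$, we have $\mu_u\to\mu$, where $d\mu=(\sigma/x)\,d\nu_\sigma$ on $(0,\infty)$. The mass $\mu\{0\}$ is $1/\{1+\sigma s(0)\}$ if $\gamma>1$ and zero otherwise. By Lemma 1(iii),

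$$\frac1N\sum_{i\le p}\delta_{\lambda_i(S)}\to\ell\mu,\qquad\int\ell\,d\mu=\gamma. \tag{S2}$$

Let $dv$ be the uniform probability on the sphere. Let $\rho(v,X)$ be the joint density of $(u,X)$, and let $\rho_0(v,X)$ be the same density with $\Gamma$ replaced by $I$. Integrating over the other columns of $U$ gives

$$\rho_0(v,X)\propto\exp\Big\{-\frac N{2\sigma}v^\top Sv+N\Phi(\theta(v))\Big\},\qquad \Phi(\theta)=\frac1N\log\int e^{-\frac N2\operatorname{tr}\{D^{-1}O^\top\operatorname{diag}(\theta)O\}}dO .$$

Here $\theta(v)$ lists, in decreasing order, the eigenvalues of $S$ compressed to $v^\perp$, and $dO$ is Haar measure. The marginal $\rho_0(X)=\int\rho_0(v,X)\,dv$ depends only on $S$. Both $u^\top Su$ and $u^\top S_{\Gamma^{-1}}u$ tend to $\sigma$. So, with $\det\Gamma$ the $h\times h$ determinant,

$$\rho(u,X)=(\det\Gamma)^{-n/2}\rho_0(u,X)\,e^{o_P(N)}. \tag{S3}$$

*Step 1: $\rho_0$ is nearly constant on typical directions.* Let $\mathcal T$ be the set of unit vectors $v$ with $\mu_v$ within $\delta_N$ of $\mu$ in the bounded Lipschitz metric. Let $\delta_N\downarrow0$ so slowly that $u\in\mathcal T$ w.h.p. Take $v\in\mathcal T$, and put $\theta=\theta(u)$ and $\theta'=\theta(v)$.

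The function $\Phi$ is symmetric and convex, and $|\partial_i\Phi|\le1/(2\min d_a)$. At a decreasing vector, its partial derivatives therefore form a bounded monotone sequence. The mean value theorem and summation by parts give

$$|\Phi(\theta)-\Phi(\theta')|\le C\max_j\Big|\sum_{i\le j}(\theta_i-\theta_i')\Big|\le C\sup_t\Big|\int_t^\infty\mathsf d(x)\,dx\Big|,$$

where $\mathsf d(x)=\#\{\theta_i>x\}-\#\{\theta'_i>x\}$. The second inequality uses $\sum_{i\le j}\theta_i=\min_t\{jt+\sum_i(\theta_i-t)_+\}$.

By interlacing, $|\mathsf d|\le1$, and $\mathsf d$ vanishes outside $[0,x_+]$. For each $j\ge1$,

$$\int jx^{j-1}\mathsf d(x)\,dx=\operatorname{tr}\{S(I-uu^\top)\}^j-\operatorname{tr}\{S(I-vv^\top)\}^j .$$

Each trace on the right is $\operatorname{tr}S^j$ plus the same fixed polynomial in the moments of $\mu_u$ or of $\mu_v$. Thus every moment of $\mathsf d$ tends to zero, uniformly over $v\in\mathcal T$. Since $\mathsf d$ is bounded with bounded support, its primitives tend to zero uniformly. Therefore $\rho_0(v,X)=\rho_0(u,X)e^{o_P(N)}$ uniformly on $\mathcal T$.

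*Step 2: the volume of $\mathcal T$.* Fix $\epsilon\in(0,1)$ and put $A=\{\ell(S)+\epsilon I\}/\gamma$. For an independent standard normal vector $z$, let

$$x=A^{-1/2}\{p^{-1/2}z+(\epsilon/\gamma)^{1/2}u\}.$$

By (S2), the spectral measure of $S$ at $x$ tends to $\frac\ell{\ell+\epsilon}\mu+\frac\epsilon{\ell+\epsilon}\mu=\mu$. So if $\delta_N$ decreases slowly enough, w.h.p. the event

$$x/\|x\|\in\mathcal T,\qquad\|x\|\le1+\delta_N,\qquad\|z\|^2\ge(1-\delta_N)p$$

has conditional probability at least $1/2$ given $(u,X)$. On this event the density of $x$ is at most $(\det A)^{1/2}\{p/(2\pi e)\}^{p/2}e^{o(p)}$. The set of such $x$ has Lebesgue measure at most $(2\pi e/p)^{p/2}e^{o(p)}\int_{\mathcal T}dv$. Hence $\int_{\mathcal T}dv\ge(\det A)^{-1/2}e^{-o(p)}$. With Step 1 and (S3), this yields

$$\rho(u,X)\le\rho_0(X)(\det A)^{1/2}(\det\Gamma)^{-n/2}e^{o_P(N)}. \tag{S4}$$

*Step 3: a comparison density.* For $v\in\mathbb R^p$ with $Xv\neq0$, define

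$$\widetilde\rho(v,X)=\rho_0(X)(\det A)^{1/2}(\det\Gamma)^{-n/2}e^{N\Psi(v)},\qquad \Psi(v)=-\frac p{2N}\log v^\top Av-\frac12\log\frac{v^\top S_{\Gamma^{-1}}v}{v^\top Sv}.$$

If $\varphi\ge0$ is homogeneous of degree $-d$ on $\mathbb R^d$ and $L$ is invertible, polar coordinates give $\int\varphi(Lv)|\det L|\,dv=\int\varphi(v)\,dv$. Under $\rho_0$, given $S$, the vector $Xv/\|Xv\|$ is uniform on the sphere. Applying the formula first in $\mathbb R^N$ and then in $\mathbb R^p$ shows that $\widetilde\rho$ is a probability density.

Since $\widetilde\rho$ is homogeneous of degree $-p$ in $v$, the function $\widetilde\rho(Lv,X)|\det L|$ is also a probability density, for every invertible $L=L(X)$. Its ratio to $\rho$, evaluated at $(u,X)$, has expectation at most one. Markov's inequality and (S4) give

$$\Psi(Lu)+N^{-1}\log|\det L|\le o_P(1).$$

Now $u^\top Au\to1+\epsilon/\gamma$. Therefore $\Psi(u)=O(\epsilon)+o_P(1)$ and $\nabla\Psi(u)=-Bu+O(\epsilon)+o_P(1)$ in norm. The Hessian of $\Psi$ is bounded w.h.p. on a fixed ball around $u$, uniformly in $\epsilon$. Taking $L=I+tE$ with $|t|$ small gives

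$$t\,(N^{-1}\operatorname{tr}E-u^\top BEu)\le C(t^2+\epsilon)+o_P(1).$$

Take $\epsilon=t^2$, use both signs of $t$, and let $t\to0$. ∎

### S4. Proof of Theorem 2

*Step 1: the fixed point and part (i).* Let $t_1$ be a uniformly chosen eigenvalue of $\Gamma$, and let $t_2=1_{\{x>0\}}/J(x)$ with $x\sim F$. Put

$$V_i=\frac{t_i}{1+\omega t_i},\qquad k_i(\omega)=\frac1{\mathbb EV_i}-1-\omega .$$

For $\omega>0$,

$$k_i'=\frac{\operatorname{Var}V_i}{(\mathbb EV_i)^2}\ge0,\qquad k_i''=\frac{2\{(\mathbb EV_i^2)^2-\mathbb EV_i\,\mathbb EV_i^3\}}{(\mathbb EV_i)^3}\le0 .$$

We have $k_1(0)=0$, $k_1'(0)=\kappa$, and $k_1\le\mathbb Et_1^{-1}-1$ by Jensen's inequality. If $\kappa>0$, then $k_1$ is strictly increasing and strictly concave. If $\kappa=0$, then $k_1\equiv0$. Also $k_2(0)=1/\nu_\sigma\{J>0\}-1$. If this is zero, then $k_2'(0+)=\chi(\sigma)$. In that case $k_2$ is strictly increasing, because the means of $\nu_\sigma$ and $F$ differ by $\sigma$.

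For $\eta\ge0$ consider

$$\omega_2=\eta+k_1(\omega_1),\qquad\omega_1=\eta+k_2(\omega_2), \tag{S5}$$

which is (3.2) when $\eta=0$. Its solutions correspond to the fixed points of the bounded, concave, nondecreasing map $\omega\mapsto\eta+k_2\{\eta+k_1(\omega)\}$. If this map is positive at zero, it has a unique fixed point, and its slope there is less than one. This covers every $\eta>0$. By monotonicity and continuity, these solutions decrease to the largest solution of (3.2) as $\eta\downarrow0$.

Let $\eta=0$ and $\kappa>0$. If $\nu_\sigma\{J=0\}>0$, the map is positive at zero and $\chi=\infty$. Otherwise it vanishes at zero and is strictly concave with initial slope $\kappa\chi$. In either case a positive solution exists exactly when $\kappa\chi>1$, and it satisfies $k_1'(\omega_1)k_2'(\omega_2)<1$. By (3.3), $q>0$ exactly in this case. If $\kappa=0$, then $\omega_2=0$, and Lemma 1(iii) shows that $q>0$ exactly when $m\in\mathcal O$. This proves (i).

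*Step 2: a resolvent identity.* Let $P=1_{(0,\infty)}(Y)$ and $\mathcal B=P\{\Gamma^{-1}-I+J(Y)\}P$. On $\ker S$, the matrix $B$ equals $\ell(0)$. The polar decomposition of $X$ identifies the ranges of $S$ and $Y$. Under it,

$$B\ \leftrightarrow\ \sigma^{-1}Y^{1/2}\mathcal BY^{1/2},\qquad\text{the projection of }u\ \leftrightarrow\ \sigma^{1/2}Y^{-1/2}f. \tag{S6}$$

Inverses of $Y$ and $\mathcal B+\eta P$ are taken on the range of $P$. For a solution of (S5) with $\omega_2>0$, put $g=(1+\omega_1+\omega_2-\eta)^{-1}$ and define

$$1+\alpha=g^{-1}(\Gamma^{-1}+\omega_1)^{-1},\qquad1+\beta(x)=g^{-1}\{J(x)+\omega_2\}^{-1}1_{\{x>0\}}.$$

These contrasts are centered, and $r^2=k_1'(\omega_1)k_2'(\omega_2)<1$. Direct multiplication gives

$$g(\mathcal B+\eta P)(1+\beta)=P(1+\alpha)^{-1}(1-\alpha\beta). \tag{S7}$$

This is analogous to the relation between the Bethe Hessian and the non-backtracking matrix (Saade, Krzakala and Zdeborová, 2014). Whenever $1-\alpha\beta$ is invertible, it gives

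$$(\mathcal B+\eta P)^{-1}=g(1+\beta)+g(1+\beta)\,\mathcal K\,(1+\beta),\qquad\mathcal K=(1-\alpha\beta)^{-1}\alpha. \tag{S8}$$

Both identities also hold with $y$ in place of $Y$. There $\mathcal K=\sum_j(\alpha\beta)^j\alpha$ converges by (F5) and is orthogonal to all functions of $y$. Hence, in the limit algebra,

$$\sigma\,\tau\{y^{-1}(\mathcal B+\eta P)^{-1}\}=\int_{x>0}\frac\sigma x\,\frac{dF}{J+\omega_2}=\int_{x>0}\frac J{J+\omega_2}\,d\mu. \tag{S9}$$

*Step 3: the mass at zero.* By (S6) and Lemma S1, the spectral measure of $B$ at $u$ converges to a measure $\varsigma$, and $N^{-1}\sum_i\delta_{\lambda_i(B)}$ converges to a measure $\varrho$. Neither limit depends on the other components or on the law of $x_{ia}$. We may therefore compute them in the Gaussian model with $M=1$.

Lemma 2 with $E=\varphi(B)$ gives $x\,d\varsigma=d\varrho$. So both measures live on $[0,\infty)$, and $\varsigma\{0\}=1-\int x^{-1}d\varrho$. The kernel of $S$ contributes $\mu\{0\}$ to this integral. The range of $S$ contributes $\lim_{\eta\downarrow0}\tau\{(b+\eta P)^{-1}\}$, where $b=\sigma^{-1}y^{1/2}\mathcal By^{1/2}\succeq0$. Since $x_-P\preceq y\preceq x_+P$, replacing $\eta P$ by $\eta y/\sigma$ does not change this limit. Thus (S9) gives

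$$\varsigma\{0\}=\lim_{\eta\downarrow0}\int_{x>0}\frac{\omega_2(\eta)}{J+\omega_2(\eta)}\,d\mu=q .$$

*Step 4: part (ii).* We claim that, for some $\delta>0$, w.h.p. $B$ has at most $M$ eigenvalues in $[-\delta,\delta]$. If $\kappa=0$, then $B=\ell(S)$ and the claim follows from Lemma 1(i) and (iii).

If $\kappa>0$, use Step 2 with $\eta=0$. Since $r<1$, (S1) applies at $\zeta=1$. It writes $I-\alpha\beta(Y)$ as a matrix with bounded inverse, plus a matrix of rank at most $M$, plus $o_P(1)$. So all but $M$ of its singular values are bounded below. By (S7), a subspace of the range of $P$ on which $\mathcal B$ is small yields a subspace of equal dimension on which $\{I-\alpha\beta(Y)\}^\top$ is small. With (S6), this proves the claim.

It follows that $\varrho$, and hence $\varsigma$, has no mass in $(0,\delta)$. Step 3 now gives (ii) for every $\varepsilon<\delta$.

*Step 5: part (iii).* Reveal $u_l$ and $Xu_l$ for all $l\le M$ with $l\ne m$. On the orthogonal complement of these directions, the data follow the Gaussian model with one component. Replace $\widehat\Pi$ by the projector onto the range of its compression to that complement, which cannot decrease the overlap. We may thus assume $M=1$.

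Let $\Pi'=1_{\{|x|>\delta\}}(B)$ and $E=B^{-1}\Pi'\widehat\Pi\Pi'$, with the inverse taken on the range of $\Pi'$. Then $\|E\|\le1/\delta$ and $\operatorname{tr}E=o(N)$. Lemma 2 gives $\|\widehat\Pi\Pi'u\|^2\to0$. Consequently

$$\|\widehat\Pi u\|^2\le\|(I-\Pi')u\|^2+o_P(1)\le\varsigma[-\delta,\delta]+o_P(1).$$

Let $\delta\downarrow0$. ∎

### S5. Proof of Theorem 3

The law of large numbers gives $\widehat R\to R$. Hence $\|\widehat Y-Y\|\to0$ and $\widehat\pi_j\to\pi_j$ coefficientwise. Take $\varepsilon$ smaller than the distance from $\operatorname{supp}F$ to the points $\psi(\sigma_m)$, $m\in\mathcal O$. By Lemma 1, w.h.p. $\operatorname{rank}P_0=|\mathcal O|$ and $P_0=\iota(\widehat Y)$. Here $\iota$ is a fixed continuous function, equal to one near those points and to zero near $\operatorname{supp}F\cup\{0\}$. Define tuples $\Xi_m$ by

$$\Xi_m^{(0)}=(\Gamma_m-I)\int\iota\,d\nu_{\sigma_m},\qquad\Xi_m^{(j)}=(\Gamma_m-I)\int\pi_j\,d\nu_{\sigma_m}\quad(1\le j\le k).$$

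The first integral is positive if $m\in\mathcal O$ and zero otherwise.

By Parseval's identity, $\sum_{j\ge1}(\int\pi_j\,d\nu_\sigma)^2=\chi(\sigma)$. This also holds when $\chi=\infty$, since a finite sum would make $\nu_\sigma$ agree on polynomials with a density in $L^2(F)$. Thus $\|\Xi_m\|^2$ increases to $\kappa_m\chi(\sigma_m)$ with $k$. Choose $k_0$ and $\varepsilon_0$ so that $\|\Xi_m\|>1+\varepsilon_0$ whenever $\kappa_m\chi(\sigma_m)>1$, and so that every nonzero $\Xi_m^{(0)}$ has norm greater than $\varepsilon_0$. All remaining tuples have norm at most one.

For a test $w$, Theorem 1 applies with $r\le1$ and $z_m=\langle w,\Xi_m\rangle$. Its conclusion is stable under perturbations in norm, and the set of tests is compact. So, uniformly in $w$, the list for $w$ can be matched within $o_P(1)$ to the numbers $\max(1,\langle w,\Xi_m\rangle)$, $m\le M$, padded with ones.

Suppose such a matching holds with $m$ restricted to a set $\mathcal M'$. Each $\Xi_m$ is a multiple of a test, so $\widehat r$ is within $o_P(1)$ of $\max(1,\max_{\mathcal M'}\|\Xi_m\|)$. If this number is one, the loop stops. Otherwise some $m\in\mathcal M'$ satisfies $\langle\widehat w,\Xi_m\rangle\ge\max_{l\in\mathcal M'}\|\Xi_l\|-o_P(1)$, which forces $\widehat\Xi-\Xi_m\to0$. The entry replaced in each list is then within $o_P(1)$ of the entry matched to $m$. So the matching holds for $\mathcal M'\setminus\{m\}$.

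By induction, the algorithm records each $\Xi_m$ with $\kappa_m\chi(\sigma_m)>1$ once, up to $o_P(1)$, and records nothing else. Step 7 discards exactly those with $m\in\mathcal O$. This proves (i).

Expanding $f_m^\top Y^lf_m$ gives $\int x\,d(\nu_\sigma-F)=\sigma$ and $\int x^2d(\nu_\sigma-F)=\sigma^2+2\gamma\sigma$. Hence in (4.1) we have $Q_1\to\sigma(\Gamma-I)$ and $Q_2\to(\sigma+2\gamma)\sigma(\Gamma-I)$. This proves (ii).

For (iii), take $\varepsilon_0$ below half of each gap found in Step 4 of S4. By (ii) and the continuity in (F1), the estimate $\widehat B$ differs from $B_m$ on the range of $S$ by at most $\epsilon(\eta)+o_P(1)$ in norm, where $\epsilon(\eta)\to0$ as $\eta\downarrow0$. For small $\eta$, Weyl's inequality shows that at most $M$ of its eigenvectors are kept. This gives the rank bound.

Choose a continuous $\varphi$ with $0\le\varphi\le1_{[-\varepsilon,\varepsilon]}$ and $\varphi(0)=1$. For small $\eta$, w.h.p.

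$$\|\widehat\Pi u_m\|^2\ge u_m^\top\varphi(\widehat B)u_m\ge u_m^\top\varphi(B_m)u_m-\delta/2\ge q_m-\delta .$$

The remaining supercritical components have $\Gamma_m=I$ and $m\in\mathcal O$. For them, $u_m^\top\iota(\widehat S)u_m\to\int\iota\,d\mu=q_m$. ∎

### S6. Proof of Theorem 4 and Remark 1

We use a second moment restricted to a likely event, in the spirit of Perry et al. (2018). Revealing the other components as in S4 reduces the problem to $M=1$.

The imaginary part of (2.2) gives

$$\gamma\int\frac{t^2|s|^2}{|1+ts|^2}\,dH(t)\le1. \tag{S10}$$

Since $H\{\sigma\}>0$, this shows that $J$ does not vanish. So (S7) and (S8) hold with $\omega_1=\omega_2=\eta=0$, $\alpha=\Gamma-I$ and $1+\beta=\phi:=1_{\{x>0\}}/J$. Here $r^2=z_1=\kappa\chi<1$. By (S1), $\mathcal K$ and $B^{-1}$ are bounded w.h.p.

Let $u'$ be a draw from the posterior law of $u$, so that $(u',X)$ has the law of $(u,X)$. Put $f'=Xu'/\sqrt{N\sigma}$. Let $\lambda_i$ be the nonzero eigenvalues of $S$, with eigenvectors $v_i$, and let $e_i=Xv_i/\sqrt{N\lambda_i}$. Write $\xi_i=e_i^\top f=(\lambda_i/\sigma)^{1/2}v_i^\top u$, and define $\xi'_i$ likewise.

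*Step 1: under $\mathbb P$,*

$$f^\top f'\to0,\qquad N\sum_i\xi_i^2\xi_i'^2\le1+\chi+o_P(1). \tag{S11}$$

The first claim follows from Theorem 2(iii), since $q=0$ and $f^\top f'=u^\top Su'/\sigma$.

For the second, fix $L$ and let $a_i=\min(N\xi_i'^2,L)$. Lemma 2 with $E=B^{-1}\sum_ia_i\lambda_i\sigma^{-1}v_iv_i^\top$, together with (S6) and (S8), gives

$$\sum_ia_i\xi_i^2=\frac1N\sum_ia_i\{\phi(\lambda_i)+\phi(\lambda_i)^2e_i^\top\mathcal Ke_i\}+o_P(1).$$

Partition $[x_-,x_+]$ into intervals $I$. The bounded matrix $\mathcal K$ is approximable in norm by expressions, and $F$ has no positive atoms. So Lemma S1 gives

$$\frac1N\sum_i(e_i^\top\mathcal Ke_i)^2\le\sum_I\frac1N\|1_I(Y)\mathcal K1_I(Y)\|_{\rm F}^2\to\tau(\mathcal K^2)\sum_IF(I)^2 .$$

The limit uses that $\mathcal K$ is a sum of reduced words beginning and ending with $\alpha$. It is arbitrarily small for fine partitions. Therefore

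$$\sum_ia_i\xi_i^2\le f'^\top\phi(Y)f'+o_P(1)=1+\chi+o_P(1).$$

By Hölder's inequality, the truncation at $L$ loses at most $L^{-1}N^2(\sum\xi_i^6)^{1/3}(\sum\xi_i'^6)^{2/3}$. It remains to show that $N^2\sum\xi_i^6=O_P(1)$.

Under $\mathbb P_0$, given $X$ and the population eigenspace of $\sigma$, the vector $u$ is uniform on the sphere of that space. Its dimension $p'$ is at least a constant times $p$, so $\mathbb E_0\sum_i(v_i^\top u)^6\le15p/p'^3=O(N^{-2})$. Given $\|f\|$, the law of $(u,S)$ is the same under $\mathbb P$ and $\mathbb P_0$. The variable $\sqrt N(\|f\|^2-1)$ is tight with bounded density under $\mathbb P$, and its density under $\mathbb P_0$ is bounded below on compact sets for large $N$. The bound in probability therefore transfers to $\mathbb P$. This proves (S11).

*Step 2: the second moment.* Let $\mathcal G$ be the event that $\|f\|^2$ and $\|f'\|^2$ are within $L/\sqrt N$ of one, $|f^\top f'|\le\delta$, and $N\sum\xi_i^2\xi_i'^2\le1+\chi+\delta$. For each $\delta>0$, $\liminf\mathbb P(\mathcal G)$ is close to one when $L$ is large.

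Let $\Lambda=d\mathbb P/d\mathbb P_0$, and let $l$ be the density of $\mathcal N(0,\Gamma/N)$ with respect to $\mathcal N(0,I/N)$. Bayes' formula gives

$$\mathbb E(\Lambda1_{\mathcal G})=\mathbb E_0\{l(f)l(f')1_{\mathcal G}\}.$$

On the right, $u$ and $u'$ are independent draws from the null posterior, which depends only on $S$. Given $(S,u,u')$, the pair $(f,f')$ is then uniform among pairs with its Gram matrix. So the conditional mean of $l(f)l(f')$ is $\mathsf p_\Gamma/\mathsf p_I$ evaluated at that matrix, where $\mathsf p_\Gamma$ is the density of the Gram matrix of two independent $\mathcal N(0,\Gamma/N)$ vectors.

Write $t=f^\top f'$. On $\mathcal G$ and for large $N$, the Wishart density satisfies

$$\mathsf p_I\ge c_LN^{3/2}\exp\{-Nt^2(1+C\delta)/2\}.$$

To bound $\mathsf p_\Gamma$, tilt by $\exp(N\lambda f^\top f')$ with $\lambda=t/(1+\kappa)$. The normalizing constant is $\det(I_h-\lambda^2\Gamma^2)^{-n/2}\le\exp\{N\lambda^2(1+\kappa+C\delta)/2\}$. Under the tilt, the Gram matrix is a sum of $h$ independent $2\times2$ Wishart matrices with $n$ degrees of freedom and scale comparable to $I/N$. Its density is thus at most $CN^{3/2}$. Hence on $\mathcal G$,

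$$\frac{\mathsf p_\Gamma}{\mathsf p_I}\le C_L\,e^{N\vartheta t^2/2},\qquad\vartheta=\frac\kappa{1+\kappa}+C\delta,$$

where $C$ does not depend on $L$.

The null posterior is invariant under reflection in each $v_i$. Given $S$, $u$ and the $|\xi_i'|$, the variable $t=\sum\xi_i\xi_i'$ is therefore a Rademacher sum. Under the last condition in $\mathcal G$, its variance is at most $(1+\chi+\delta)/N$. It follows that

$$\mathbb E(\Lambda1_{\mathcal G})\le C_L\{1-\vartheta(1+\chi+\delta)\}^{-1/2}.$$

This is finite for small $\delta$, because $\kappa\chi<1$ means $\kappa(1+\chi)<1+\kappa$. So $\Lambda$ is tight under $\mathbb P$. Contiguity follows from $\mathbb P(\mathcal E)\le K\,\mathbb P_0(\mathcal E)+\mathbb P(\Lambda>K)$, valid for every event $\mathcal E$ and every $K>0$. ∎

*Proof of Remark 1.* Let $s_\epsilon$, $F_\epsilon$ and $J_\epsilon$ belong to the perturbed bulk, and put $\varpi=-1/s_\epsilon$. By (S10), $\gamma(1-\epsilon)\int t^2|\varpi-t|^{-2}dH\le1$. By Fatou's lemma, $\varpi$ avoids a fixed neighborhood of $\sigma$ for all small $\epsilon\ge0$. So $1/J_\epsilon=|\varpi|^2/|\varpi-\sigma|^2$ is uniformly bounded.

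Where $\operatorname{Im}s(x)>0$, Hurwitz's theorem and uniqueness in (2.2) give $s_\epsilon(x)\to s(x)$. Scheffé's lemma then gives $F_\epsilon\to F$ in total variation. Bounded convergence yields $\int_{x>0}J_\epsilon^{-2}dF_\epsilon\to\int_{x>0}J^{-2}dF$. ∎
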